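# Noise Tolerance of Symmetric Threshold Linear Networks Is Computable but coNEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attractor network recovers a memory exactly when the cue lies in that memory's region of attraction. The noise tolerance of the memory is the radius of the largest ball around it inside this region. We study this radius for threshold-linear networks with symmetric rational weights given in binary. We show that it can be computed to any precision, without nondegeneracy assumptions. We then show that approximating it within any constant factor is coNEXP-hard, and that predicting whether a given cue is retrieved is EXP-hard. It follows, with no complexity assumption, that every sound method with polynomial-time checkable certificates needs exponentially long certificates on some symmetric networks. With a retrieval deadline and a gap in the final error, the certification problem is coNEXP-complete.

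## I. Introduction

An associative memory stores patterns as attractors and removes noise from a cue by letting the dynamics settle. Its reliability is determined by the region of attraction (ROA) of each attractor. He and Li [1] built such a system on a symmetric threshold-linear network (TLN). They bounded its noise tolerance from below, by a semidefinite program for general symmetric weights and by a linear program for chains. In their experiments, retrieval began to fail at about twice the better bound. This leaves two questions. Can the true tolerance be computed for every symmetric TLN? Can some tractable certificate always come within a fixed factor of it?

Earlier work does not settle either question. For binary Hopfield networks, attraction radii are NP-hard to compute [2], and exhaustive search finds them in polynomial space. Šíma and Orponen [3], in the work closest to ours, showed that continuous-time symmetric networks with saturating units can simulate polynomial-space computations. Without symmetry, an ROA of an analytic system can be noncomputable [4], and stationarity of signed ReLU Hawkes processes is undecidable [5].

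We answer the first question positively and the second negatively. All results concern exact dynamics with symmetric rational weights.

1. The noise tolerance is computable to any precision. If Schanuel's conjecture holds, exact robustness queries are also decidable (Theorem 1).
2. Approximating the tolerance is coNEXP-hard, and ROA membership is EXP-hard (Theorem 2). Unlike hardness for NP or PSPACE, this rules out short certificates unconditionally (Corollary 1).
3. The gap version of robust retrieval by a deadline is coNEXP-complete (Theorem 3).

The lower bounds use a few analog registers to hold exponentially many bits. Symmetry forces every signal to act back on its source, which would normally destroy this precision. We avoid the loss by computing only with projections onto half-spaces. The endpoint of a projection does not depend on the timing or strength of the signal that triggers it.

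We borrow the idea of driving a symmetric network with an exponentially long clock from [3], and the encoding of stacks by real numbers from [6]. Geometrically decreasing penalties were used to simulate circuits in [7]. Section II gives two facts about TLNs, Section III builds the hard instances, and Section IV proves the theorems.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(p,r)$ for a closed ball, $[s]_+=\max(s,0)$, and $\operatorname{clip}(s,a,b)=\min(\max(s,a),b)$. Inputs to algorithms are rational and written in binary, and their *size* is their number of bits. A quantity is *moderate* if it is at most $2^{\mathrm{poly}(\text{size})}$. EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$, and coNEXP consists of the complements of languages in NEXP.

## II. Threshold Linear Networks

Throughout, a TLN is a system
$$\dot x=-x+[y]_+,\qquad y=Wx+\theta,\qquad W=W^\top\in\mathbb R^{n\times n}. \tag{1}$$
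The vector field is globally Lipschitz, so the flow $\Phi_t$ exists for all real $t$. An *attractor* is an asymptotically stable equilibrium.

**Definition 1.** For $\sigma\subseteq\{1,\dots,n\}$, the *cell* $C_\sigma$ is the set where $y_i\ge0$ for $i\in\sigma$ and $y_i\le0$ for $i\notin\sigma$.

**Definition 2.** The ROA of an attractor $x^*$ is $\Omega=\{x:\Phi_t(x)\to x^*\}$. Put $\rho(p)=\operatorname{dist}(p,\mathbb R^n\setminus\Omega)$. The *noise tolerance* of $x^*$ is $\rho(x^*)$.

This is the optimal noise bound in the model of [1] when the encoder is the identity.

In a cell, (1) is affine with matrix $DW-I$, where $D$ is a diagonal $0/1$ matrix. Its eigenvalues are those of $DWD-I$, so they are real. We use the standard energy $V(h)=\frac12h^\top(I-W)h-\theta^\top h$ [8].

Our first lemma is a non-oscillation statement. Such statements are known for gradient flows of definable $C^1$ functions [9]. We give a direct proof for (1), using a Rayleigh quotient in the spirit of [10].

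**Lemma 1 (Last cell).** *Along every trajectory, $V([y]_+)$ is nonincreasing. If it is bounded below, the trajectory eventually stays in one cell.*

*Proof.* Let $h=[y]_+$, and let $D(t)$ select the coordinates with $y_i>0$. Then $\dot y=-y+Wh+\theta$. Almost everywhere, $\dot h=-D\nabla V(h)$ and $\dot V=-\|\dot h\|^2$.

Suppose $V\to V_\infty>-\infty$. On the range of a fixed $D$, either $\|D\nabla V\|$ is bounded away from zero, or the quadratic $V$ has a critical value $V_D$ and $|V-V_D|\le C\|D\nabla V\|^2$. If $V_D\ne V_\infty$, the gradient is again bounded away from zero at late times. In all cases, $V-V_\infty\le C'\|\dot h\|^2$ for large $t$. Thus $V-V_\infty$ decays exponentially. Since $\int_t^{t+1}\|\dot h\|\le(V-V_\infty)^{1/2}$, both $h$ and $y$ converge.

Let $y^\infty$ be the limit, and discard the coordinates with $y_i^\infty<0$. At late times, $z=e^t(y-y^\infty)$ satisfies
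$$\dot z=A\phi(z),\qquad A=A^\top. \tag{2}$$
Here each coordinate is either *linear*, with $\phi_i(z)=z_i$, or *rectified*, with $\phi_i(z)=[z_i]_+$. It suffices to show that, in every system (2), each rectified coordinate is eventually nonnegative or eventually nonpositive.

We induct on the dimension plus the number of rectified coordinates. If one rectified coordinate has an eventual sign, we make it linear or delete it. If $A$ has an eigenvector supported on the linear coordinates, a rotation of those coordinates splits it off. If $\phi(z)$ ever vanishes, $z$ is constant. So assume that the last two cases do not occur. We must find one rectified coordinate with an eventual sign.

Put $e=\phi(z)/\|\phi(z)\|$ and $q=e^\top Ae$. Let $D$ select the linear coordinates and the positive rectified ones. Almost everywhere,
$$\dot e=(DAD-qI)e,\qquad \dot q=2\|\dot e\|^2 .$$
Hence $q$ increases to a limit $\lambda$. Every symmetric $M$ satisfies $|e^\top Me|\le C_M\|Me\|^2$. Taking $M=DAD-\lambda I$ gives
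$$\lambda-q\le C\big(\|\dot e\|^2+(\lambda-q)^2\big).$$
As before, $q$ converges exponentially and $e$ has a limit $e^\infty$. The equation for $\dot e$ then shows that $(A-\lambda I)e^\infty$ vanishes in the linear coordinates.

If $e_i^\infty>0$ for a rectified $i$, then $z_i>0$ eventually. Otherwise $e^\infty$ is supported on the linear coordinates and is not an eigenvector. So $(Ae^\infty)_i\neq0$ for some rectified $i$. Then $z_i$ is eventually monotone and has an eventual sign. ∎

Next, we show that TLNs reproduce a class of gradient flows exactly.

**Definition 3.** A function is *hinge-quadratic* if it is a rational quadratic polynomial plus finitely many terms $\pm\frac12[b^\top X+\beta]_+^2$ with rational $b,\beta$.

**Lemma 2 (Exact embedding).** *Let $F$ be hinge-quadratic, and let $X^*$ be a rational attractor of $\dot X=-\nabla F$. Let $U$ be a rational matrix with two columns, and let $\kappa>0$ and $R>\|X^*\|$ be rational. In polynomial time one can compute a TLN with $W\succeq0$, an attractor $x^*$, a matrix $B$, and numbers $\eta,K>0$ such that $X=X^*+B^\top(x-x^*)$ satisfies:*

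- *(a) $\dot X=-\eta\nabla F(X)$ whenever $\|X\|\le R$;*
- *(b) if $x=x^*+(a,b)/K$ with $a\in\mathbb R^2$, then $\|X-X^*-Ua\|\le\kappa\|b\|$;*
- *(c) $\frac{d}{dt}\|x-x^*\|\le-\|x-x^*\|+\|B\|\,\|X-X^*\|$ almost everywhere.*

*Proof.* Using $[s]_+^2=s^2-[-s]_+^2$, write, up to a constant,
$$F=\tfrac12X^\top QX+q^\top X-\tfrac12\sum_j[b_j^\top X+\beta_j]_+^2 .$$
Choose a rational square $\eta$ so small that $I-\eta Q$ is diagonally dominant with positive diagonal. It is then a nonnegative rational combination of matrices $gg^\top$, where $g=e_i$ or $g=e_i\pm e_j$. A positive rational $k/l=kl/l^2$ is a sum of $O(1+\log kl)$ rational squares, by the binary expansion of $kl$. Hence $I-\eta Q=\sum_l r_lr_l^\top$ for polynomially many rational vectors $r_l$.

Let $B_0$ have rows $\pm r_l^\top$ and $\sqrt\eta\,b_j^\top$. Give these rows offsets $0$ and $\sqrt\eta\,\beta_j$, collected in $\beta^0$. Then
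$$-\eta\nabla F(X)=-X-\eta q+B_0^\top[B_0X+\beta^0]_+ .$$
Take $K\ge\|B_0\|/\kappa$. Form $B$ and $\beta$ by prepending the two rows of $KU^\top$, with offsets so negative that these rows are inactive on $\|X\|\le R$. Set
$$W=BB^\top,\qquad \theta=\beta-\eta Bq,\qquad x^*=[BX^*+\beta]_+ .$$
Since $\nabla F(X^*)=0$, we have $X=B^\top x-\eta q$. Thus $\dot x=-x+[BX+\beta]_+$, which gives (a) and (c). The choice of $K$ gives (b). By (a) and (c), $x^*$ is an attractor. ∎

## III. Registers and Controller

We now construct a hinge-quadratic function whose gradient flow executes an exponentially long program. We start from an instance of one of two problems [11], [12, Ch. 20].

- In *Succinct 3SAT*, a Boolean circuit maps the index of a clause to its three literals. Deciding satisfiability is NEXP-complete.
- In *Succinct Circuit Value*, a Boolean circuit describes each node of a larger circuit as a constant or a NAND of earlier nodes. Deciding its value is EXP-complete.

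Call an instance *positive* if it is satisfiable or true, and *negative* otherwise.

### A. Computing with projections

The register vector $\xi$ has a fixed number of coordinates. They include a unit $u$, a stack $w$, an output $o$, a latch $m$, and some work registers. A *gate* $g$ acts by the projection
$$\Pi_g(\xi)=\xi-g\,[g^\top\xi]_+/\|g\|^2 .$$
Our gates $g_1,\dots,g_J$ are the vectors $\pm e_i$ and $\pm e_i\pm e_j$ with $i\ne j$ that do not involve $m$, together with $-e_m$ and $e_o-e_m$.

**Lemma 3 (Programs).** *From an instance one can compute in polynomial time a number $N=2^q$ and a Boolean circuit that assigns a gate or an idle step to each $k\in\{0,\dots,N-1\}$. The last two gates are $-e_m$ and $e_o-e_m$, and no earlier gate involves $m$. From any initial $\xi$ with $u=u_0>0$, the first $N-2$ steps produce:*

- *(a) $o\le-2^{-N-1}u_0$ if the instance is negative;*
- *(b) $o\ge2^{-N-1}u_0$ if it is positive. For 3SAT, this requires the initial value $w=\omega u_0$, where $\omega\in[-1,1]$ encodes a satisfying assignment.*

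*Proof.* The gate $-e_i$ rectifies register $i$. Applying $g$ and then $-g$ projects onto $g^\perp$. So we can clear a register, or replace two registers by their average.

Reserve one scratch register. Averaging with the cleared scratch register halves a register. Halving all other program registers doubles a register, up to a common factor $1/2$. The projections
$$(s,0)\mapsto(s/2,-s/2)\mapsto(0,-s/2)\mapsto(-s/4,-s/4),$$
followed by two doublings, negate a register. Combining these operations gives copying, addition, minimum and maximum, each with boundedly many gates.

All operations are positively homogeneous. The common factors therefore multiply the final result by one number in $[2^{-N},1]$, and we suppress them below.

Represent bits by $\pm u$. Following [6], define
$$\operatorname{push}_b(w)=\frac{w+2b}{4},\quad \operatorname{top}(w)=\operatorname{clip}(4w,-u,u),\quad \operatorname{pop}(w)=4w-2\operatorname{top}(w).$$
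These implement a stack with $|w|\le u$. For any real $w$, let $b_i=\operatorname{top}(\operatorname{pop}^i(w))$. The program reads $b_i$ from a copy of $w$.

For 3SAT, clear the work registers and compute
$$o=\min_{\text{clauses}}\ \max_{\text{literals}}(\pm b_i)-u/2,$$
where each sign is that of the literal. A stack holding a satisfying assignment gives $o=u/2$. If the formula is unsatisfiable, then for every real $w$ the assignment "$b_i>0$" violates some clause. Hence $o\le-u/2$.

For circuit value, clear $w$ as well. For each node in order, read its inputs $b,b'$ and push $\max(-b,-b')$, or push a constant. Output the last bit.

Pad every loop to a fixed length with idle steps. The $k$-th gate is then computable from $k$ in polynomial time, which gives the required circuit. ∎

### B. Clock and trigger signals

A scalar $s$ selects the current step. A signal equal to $7$ disables a gate, and a signal equal to $-1$ enables it. Put $\psi(s)=\max(s,s/2)$.

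**Lemma 4 (Signals).** *In polynomial time one can construct affine forms $\ell_1,\dots,\ell_L$ and $v_0,\dots,v_J$ with the following property. If $z_i=\psi(\ell_i(s,z_1,\dots,z_{i-1}))$ for all $i$, then every $v_j(s,z)$ lies in $[-1,7]$, and:*

- *(a) for $j\ge1$, $v_j=7$ unless $s\in(k+\frac14,k+\frac34)$ for some step $k$ that uses $g_j$;*
- *(b) if step $k$ uses $g_j$, then $v_j=-1$ for $s\in[k+\frac38,k+\frac58]$;*
- *(c) $v_0=7$ for $s\le N+1$, and $v_0=-1$ for $s\ge N+2$.*

*Proof.* Since $[s]_+=2\psi(s)-s$, we may use affine maps, minima and maxima. Starting from $r_q=s$, compute
$$b_i=\operatorname{clip}(4(r_{i+1}-2^i),0,1),\qquad r_i=r_{i+1}-2^ib_i\qquad(i=q-1,\dots,0).$$
For $s\in[k+\frac14,k+\frac34]$, the $b_i$ are the binary digits of $k$. Evaluate the circuit of Lemma 3 on them, using $\min$, $\max$ and $1-b$. This gives numbers $\pi_j\in[0,1]$, which on these intervals indicate whether step $k$ uses $g_j$.

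Next, start from $d=\operatorname{clip}(s,0,N)$ and apply $d\leftarrow\min(d,2^i-d)$ for $i=q,\dots,0$. The result is the distance from $\operatorname{clip}(s,0,N)$ to $\mathbb Z$. Set
$$v_j=7-8\min\big(\pi_j,\operatorname{clip}(8d-2,0,1)\big),\qquad v_0=7-8\operatorname{clip}(s-N-1,0,1).\qquad∎$$

### C. The energy function

Fix an integer $G\ge1$, which will be the approximation gap. We count its bits as part of the instance.

Let $\Lambda\ge2$ be a moderate integer with two properties. It bounds the sum of the absolute coefficients of each form in Lemma 4, after the substitution $s=p_1-p_2$. It also bounds the Lipschitz constant of each $z_i$ as a function of $s$. Put
$$\Gamma=(2\Lambda)^{L+1},\qquad \tau=100(N+G+\Gamma),\qquad T=64(N+3)G\tau .$$

The state $Y$ has layers $Y_0=(p_1,p_2)$, $Y_i=z_i$ for $1\le i\le L$, and $Y_{L+1}=(\xi,c_0,\dots,c_J)$. With $s=p_1-p_2$, their energies are
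$$E_0=\frac{p_1^2+2p_2^2}{2T},\qquad E_i=\tfrac12(z_i-\ell_i)^2+\tfrac12[-z_i]_+^2,$$
$$\begin{aligned}E_{L+1}={}&\frac{\|\xi\|^2}{2T}+\frac12\sum_{j\ge1}[g_j^\top\xi-c_j]_+^2+\frac12\sum_{j\ge0}\big(c_j^2+[v_j-c_j]_+^2\big)\\&-2\big([m-c_0]_+^2-[m-c_0-8]_+^2\big).\end{aligned}$$
We call the last line the *amplifier*.

The rest state $Y^*$ has $p=0$, $\xi=0$ and all $c_j=7/2$. Its $z_i$ take their values from Lemma 4 at $s=0$. Writing $\nabla_i$ for the gradient in layer $i$, we have $\nabla_iE_i(Y^*)=0$.

For a small rational $\varepsilon\in(0,1)$, define
$$F=\sum_i\varepsilon^{2i}\big(E_i(Y)-\nabla E_i(Y^*)^\top Y\big)$$
as a function of the coordinates $X_i=\varepsilon^iY_i$. It is hinge-quadratic. Its gradient flow is
$$\dot Y_i=-\nabla_iE_i(Y)-\sum_{k>i}\varepsilon^{2(k-i)}\big(\nabla_iE_k(Y)-\nabla_iE_k(Y^*)\big). \tag{3}$$
We call the sum the *feedback*. The last layer has no feedback, so it obeys exactly
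$$\begin{aligned}
\dot\xi&=-\xi/T-\textstyle\sum_{j\ge1}g_j[g_j^\top\xi-c_j]_++fe_m,\\
\dot c_j&=-c_j+[g_j^\top\xi-c_j]_++[v_j-c_j]_+\qquad(j\ge1),\\
\dot c_0&=-c_0-f+[v_0-c_0]_+,\qquad f=4\operatorname{clip}(m-c_0,0,8).
\end{aligned}\tag{4}$$

Let $F^+$ be $F$ without the amplifier, so that its flow has $f=0$. The function $F^+$ is a positive definite quadratic plus convex terms, and its minimizer is the rest state. Near that state $F=F^+$. Hence the rest state is an attractor of both flows.

Call an initial state *admissible* if, for some $a\in\mathbb R^2$ with $\|a\|\le2G$, it lies within $1/\tau$ of the state obtained from $Y^*$ by setting
$$p_1=p_2=8(N+3)a_1,\qquad u=-m=\frac{a_1}{8G},\qquad w=\frac{a_2}{8G}. \tag{5}$$
The corresponding ideal clock is
$$\bar s(t)=8(N+3)a_1\big(e^{-t/T}-e^{-2t/T}\big).$$
Its speed is at most $1/(4\tau)$. For $a_1>0$, it rises to $2(N+3)a_1$ before time $T$ and then decreases to zero.

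**Lemma 5 (Tracking).** *One can compute $\varepsilon$ in polynomial time so that the following holds for the flows of both $F$ and $F^+$. From every admissible state, $\|Y(t)\|$ stays below a fixed moderate bound, and each $v_j(t)$ stays within $1$ of its value in Lemma 4 at $\bar s(t)$.*

*Proof.* Compare $p$ with its solution from (5) without feedback. Compare $z$ and $v$ with their values at $\bar s(t)$. Consider an initial time interval on which all these errors are at most $1$.

For $j\ge1$, (4) gives $c_j\ge0$, so the gate terms cannot increase $\|\xi\|$. Since $0\le f\le32$ and $v_j\le8$, we obtain
$$\|\xi\|\le32T,\qquad 0\le c_j\le64T\ \ (j\ge1),\qquad -32\le c_0\le8 .$$
Thus $\|Y\|$ has a moderate bound independent of $\varepsilon$. The feedback is at most $\varepsilon^2$ times a moderate number. Choose $\varepsilon$ to make it at most $1/(T\tau)$.

The error in $p$ is then at most $2/\tau$. Up to feedback, $\dot z_i=\ell_i-\psi^{-1}(z_i)$, and $\psi^{-1}$ has slope at least $1$. Let $\Delta_i$ be the largest error in $p,z_1,\dots,z_i$ on the interval. Accounting for the initial error, the feedback and the motion of the target gives
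$$\Delta_i\le\Lambda(\Delta_{i-1}+3/\tau).$$
All errors, including those in $v$, are therefore at most $3\Gamma/\tau<1$. By continuity, the interval extends to $[0,\infty)$. ∎

**Lemma 6 (Outcome).** *Start the flow of $F$ from an admissible state.*

- *(a) If the instance is negative, the trajectory coincides with that of $F^+$ and converges to $Y^*$.*
- *(b) If the instance is positive and $a_1\ge\frac12$, then $m(t)\ge16$ for all $t\ge T$. For 3SAT, we assume here that $w(0)=\omega u(0)$.*

*Proof.* We first follow the flow of $F^+$. Along it, $\|\xi\|\le1$ and $0\le c_j\le8$ for all $j$. A gate with $c_j\ge2$ exerts no force, and $c_0\ge2$ implies $m<c_0$. Initially all $c_j\ge2$. While $v_j\ge6$, we have $\dot c_j\ge6-2c_j$. So $c_j\ge2$ persists if it holds, and is otherwise restored within one time unit.

If $\bar s$ never reaches $N+1$, then $c_0\ge2$ forever and the two flows agree. Assume from now on that it does. Then $a_1\ge\frac14$, so $u(0)\ge1/(64G)$ and $m(0)<0$.

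*Each step performs its projection.* Put $\hat\xi=e^{t/T}\xi$. While $\bar s$ rises through $[k,k+1]$, only the gate $g=g_j$ of step $k$ can act. Write $\alpha=g^\top\xi$ and $c=c_j$. Since $c\ge0$, the vector $\hat\xi$ moves along the segment toward its projection and never passes it. If $\alpha\le0$ at the start, it does not move.

Otherwise $\alpha\ge0$ throughout the step. For a time of at least $\tau$ we have $v_j\le0$. During that time, $S=\alpha+\|g\|^2c/2\le10$ satisfies
$$\dot S\le-\tfrac12\|g\|^2\big(c+[\alpha-c]_+\big)\le-\tfrac12\max(\alpha,c)\le-S/4 .$$
As $t\le T$, the step applies $\Pi_g$ to $\hat\xi$ with error at most $30e^{-\tau/4}$.

Put $\chi=2^{-N}/G$. Projections are nonexpansive, so the accumulated error is at most
$$30Ne^{-\tau/4}\le\chi/1000 .$$
In comparison, the margins in Lemma 3 are at least $\chi/128$.

*Negative instances.* After $N-2$ steps, both $o$ and $m$ are negative. The gate $-e_m$ raises $m$ only when $m<0$. The gate $e_o-e_m$ lowers $o$, and raises $m$ only when $m<o$. Hence $m\le0$ when $\bar s$ reaches $N$.

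No gate acts while $\bar s\ge N$, so $m\le0\le c_0$ during that period. On the descent, $c_0\ge2$ is restored before $\bar s$ falls from $N+1$ to $N$, and it persists afterwards. Thus $m\le c_0$ at all times. The amplifier exerts no force, and the trajectory also solves the flow of $F$.

*Positive instances.* The two flows agree until $\bar s$ first reaches $N+1$. Performed exactly, the last two gates leave $m$ equal to half the output in Lemma 3. So $e^{t/T}m\ge\chi/400$ when $\bar s$ reaches $N$.

In the flow of $F$, both gates involving $m$ push it upward, so $\dot m\ge-m/T+f$. From then until time $T$,
$$m\ge\chi/1200\ge16e^{-\tau/2}.$$
Since $a_1\ge\frac12$, the clock rises through $[N+2,N+3]$ before time $T$. This takes longer than $\tau$, and $v_0\le0$ throughout. After time $\tau/2$ in this range, $c_0\le8e^{-\tau/2}\le m/2$. Then $f\ge2m$ and $\dot m\ge m$ until $m=16$, which takes at most another $\tau/2$.

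Finally, $c_0\le8$ always. At $m=16$ we therefore have $f=32$ and $\dot m>0$, so $m$ never falls below $16$ again. ∎

## IV. Region of Attraction Analysis

We first give an algorithm for the noise tolerance. We then prove the lower bounds, and a matching upper bound for retrieval by a deadline.

### A. Computing the noise tolerance

**Theorem 1 (Computability).** *Consider rational symmetric TLNs with a given rational attractor $x^*$.*

- *(a) Given $p$ and $R,\delta>0$, one can compute $\min(\rho(p),R)$ to within $\delta$.*
- *(b) Assume Schanuel's conjecture. Given $p$, $r\ge0$ and an encoder matrix $W_E$, one can decide whether $p+W_E^\top\zeta\in\Omega$ for all $\|\zeta\|\le r$.*

*Proof.* *Lower estimates.* On a ball of computable radius $r_0$, the vector field is positively homogeneous about $x^*$. Let $\Lambda_0$ be an integer Lipschitz constant for it. Search for an integer $t_0\ge1$ such that $\Phi_{t_0}$ maps the sphere of radius $r_1=r_03^{-\Lambda_0t_0}$ about $x^*$ into the open ball of radius $r_1/2$.

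These trajectories remain in the homogeneous region up to time $t_0$. Asymptotic stability therefore ensures that $t_0$ exists, and numerical integration with error bounds finds one. By homogeneity, $\mathcal B(x^*,r_1)\subseteq\Omega$.

A compact set lies in $\Omega$ exactly when some $\Phi_t$, $t\in\mathbb N$, maps it into the interior of this ball. For rational balls and ellipsoids, this can be confirmed in finite time whenever it holds. We obtain lower estimates converging to $\rho(p)$.

*Upper estimates.* It suffices to enumerate computable points dense in $Z=\mathbb R^n\setminus\Omega$. This set is invariant in both time directions. Every state with $V([y]_+)<V(x^*)$ lies in $Z$. Call the rational states of this kind *seeds*.

We need a second family of seeds. Fix a cell $C_\sigma$, and solve its affine equation from an arbitrary point $b$. Each $y_i(t)$ and each $x_i(t)-x_i^*$ is a combination of functions $t^ke^{\lambda t}$ with real algebraic $\lambda$. The coefficients are affine in $b$, over the real algebraic numbers. Call their list of signs the *type* of $b$.

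The type determines whether this solution eventually stays in $C_\sigma$, and whether it converges to $x^*$. Call a type *bad* if the first holds and the second fails. The points of one type form a relatively open polyhedron, in which algebraic points are dense.

For each algebraic $b$ of bad type, compute an integer $t_b$ after which the leading term of every nonzero $y_i$ dominates its other terms. The usual bound in terms of coefficient ratios is locally bounded within a type. The value of the affine solution at $t_b$ lies in $Z$, and we also call it a seed.

Enumerate all points $\Phi_{-k}(x)$ with $x$ a seed and $k\in\mathbb N$. To prove density, let $x_0\in Z$. If its energy is unbounded below, some $\Phi_k(x_0)$ is a limit of seeds of the first kind. Otherwise, by Lemma 1, the trajectory stays in one cell after some integer time $k$, and $b=\Phi_k(x_0)$ has bad type. Approximate $b$ by algebraic points of the same type. Their times are bounded, so along a subsequence they equal one integer $t'$. The corresponding seeds converge to $\Phi_{k+t'}(x_0)$. In both cases, continuity of the backward flow gives density. This proves (a).

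*Exact queries.* The first search confirms every positive answer to (b). If the answer is negative, some trajectory from the given set either reaches energy below $V(x^*)$, or ends in one cell without converging to $x^*$.

Continuous conewise linear systems switch finitely often on bounded time intervals [13]. This applies to (1) after adding a constant coordinate. So the failure is witnessed by a finite sequence of cells. For each sequence, the existence of such a trajectory is a first-order sentence over $(\mathbb R,+,\cdot,<,\exp)$, because all exponents are real algebraic. Under Schanuel's conjecture these sentences are decidable [14]. Running both searches in parallel decides (b). ∎

### B. Limits of ROA certification

**Theorem 2 (Hardness).** *The following hold under polynomial-time reductions, even when $W\succeq0$ and the attractor $x^*$ is given.*

- *(a) For every integer $G\ge1$, distinguishing $\rho(x^*)\ge Gr$ from $\rho(x^*)<r$ is coNEXP-hard. The reduction also runs in time polynomial in $\log G$.*
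- *(b) Distinguishing $\mathcal B(p,r)\subseteq\Omega$ from $\mathcal B(p,r)\cap\Omega=\emptyset$, with $r>0$, is EXP-hard.*

*Proof.* Apply Lemma 2 to the function $F$ of Section III. Let $Ua$ be the displacement (5) in the coordinates $X$. Take $\kappa=\varepsilon^{L+1}/(2G\tau)$, and let $R$ exceed the bound in Lemma 5. Every state in $\mathcal B(x^*,2G/K)$ then gives an admissible state. Its trajectory follows (3), slowed by the factor $\eta$. All data have polynomial size.

For (a), start from Succinct 3SAT and put $r=2/K$. If the formula is unsatisfiable, Lemmas 6(a) and 2(c) give $\mathcal B(x^*,Gr)\subseteq\Omega$. If it is satisfiable, Lemma 6(b) shows that
$$x^*+(1,\omega,0,\dots,0)/K\notin\Omega .$$
Hence $\rho(x^*)\le\sqrt2/K<r$.

For (b), start from Succinct Circuit Value. Take $G=1$, $p=x^*+e_1/K$ and $r=1/(2K)$. Every state in $\mathcal B(p,r)$ is admissible with $a_1\ge\frac12$, so Lemma 6 gives the two alternatives. ∎

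A *certification scheme* is a polynomial-time algorithm that reads $(W,\theta,x^*,r)$ together with a certificate, and accepts only if $\rho(x^*)\ge r$. Checking a rational solution of a linear or semidefinite Lyapunov condition is an example.

**Corollary 1 (No short certificates).** *There is a constant $\gamma>0$ with the following property. For every certification scheme, infinitely many symmetric inputs, of size $\nu$, satisfy*
$$\rho(x^*)\ge2^{\nu^\gamma}r$$
*but have no accepted certificate shorter than $2^{\nu^\gamma}$.*

*Proof.* Let $\mathcal D$ be the set of descriptions $M$ of nondeterministic machines that do not accept $M$ within $2^{|M|}$ steps. Then $\mathcal D\in\mathrm{coNEXP}$. No nondeterministic machine accepts $\mathcal D$ in time $2^{O(\sqrt k)}$ on inputs of length $k$, since it would err on a padded description of itself.

Apply Theorem 2(a) to $\mathcal D$ with $G=2^k$. For $k\ge2$, the output has size $\nu\le k^C$ for a constant $C$. Put $\gamma=1/(2C)$. Suppose some scheme had only finitely many inputs as in the statement. Storing those in a table and otherwise guessing a certificate would accept $\mathcal D$ in time $2^{O(\sqrt k)}$, a contradiction. ∎

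### C. Certification with a deadline

For the upper bound, we describe a trajectory to exponentially many bits using exponentially many pieces. Put $\Lambda_0=1+\|W\|_\infty$, where $\|W\|_\infty$ is the largest absolute row sum.

We use two facts about a nonzero real exponential polynomial $g$ with at most $n+1$ exponents, counted with multiplicity, all in $[-\Lambda_0,\Lambda_0]$. First, it has at most $n$ real zeros, by Rolle's theorem. Second, the Turán–Nazarov inequality [15] gives, for intervals $I'\subseteq I$ and an absolute constant $C\ge1$,
$$\sup_I|g|\le e^{\Lambda_0|I|}\big(C|I|/|I'|\big)^n\sup_{I'}|g|. \tag{6}$$
Repeated exponents are covered by continuity.

**Lemma 7.** *Let $P\ge2$. For any trajectory, $[0,H]$ can be divided into at most $(1+\Lambda_0H)P^{O(n\log(n+1))}$ intervals, each of which is spent in one cell or is shorter than $2^{-P}/\Lambda_0$.*

*Proof.* Put $C_1=6eC$. Begin with intervals $I$ whose scaled length $\lambda=\Lambda_0|I|$ is at most $C_1^{-2n}$.

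Let $\mathcal I$ be the set of indices for which $y_i$ takes both signs on $I$, and suppose it is nonempty. On $I$,
$$\dot y=(WD-I)y+\theta+\sum_{i\in\mathcal I}We_i\,[y_i]_+$$
for a fixed diagonal $0/1$ matrix $D$. Let $g$ solve this equation without the sum, with the same initial value. Choose $i\in\mathcal I$ maximizing $M=\sup_I|g_i|$.

Variation of constants gives $\|y-g\|_\infty\le3\lambda\max_{j\in\mathcal I}\sup_I|y_j|$. Since $\lambda<1/6$, it follows that $M>0$ and $\|y-g\|_\infty\le6\lambda M$.

Cut $I$ where $|g_i|=6\lambda M$. This gives at most $2n+1$ intervals. On those with $|g_i|\ge6\lambda M$, the coordinate $y_i$ does not change sign, so $\mathcal I$ shrinks. On the others, (6) bounds the scaled length by
$$C_1\lambda^{1+1/n}\le\lambda^{1+1/(2n)}.$$
Repeat on each new interval. Along any branch, the first case occurs at most $n$ times. After $O(n\log P)$ occurrences of the second, the scaled length is below $2^{-P}$. Counting the leaves gives the bound. ∎

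**Theorem 3 (Completeness).** *Given a rational symmetric TLN, an attractor $x^*$, and $r,\delta,H>0$ in binary, it is coNEXP-complete to distinguish the following cases:*

- *(i) $\|\Phi_H(x)-x^*\|\le\delta$ for every $x\in\mathcal B(x^*,r)$;*
- *(ii) $\|\Phi_H(x)-x^*\|\ge2\delta$ for some $x\in\mathcal B(x^*,r)$.*

*Proof.* For hardness, use the instances of Theorem 2(a), and choose a rational $\delta\le8\varepsilon^{L+1}/\|B\|$ with $1/\delta$ moderate. For a satisfiable formula, Lemma 6(b) gives (ii) for every $H\ge T/\eta$.

For an unsatisfiable formula, all trajectories from the ball follow $F^+$. Its quadratic part is a positive definite rational matrix of polynomial size, so the reciprocal of its smallest eigenvalue is moderate. Strong convexity and Lemma 2(c) give (i) for a moderate $H\ge T/\eta$ that is computable in polynomial time.

For membership, a witness for (ii) is a piecewise polynomial curve $\tilde x$ with rational coefficients and breakpoints, such that
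$$\tilde x(0)\in\mathcal B(x^*,r),\qquad \|\tilde x(H)-x^*\|\ge3\delta/2,$$
$$H\sup_t\big\|\dot{\tilde x}+\tilde x-[W\tilde x+\theta]_+\big\|+\sum\|\text{jumps of }\tilde x\|\le\frac\delta4\,3^{-\lceil\Lambda_0H\rceil}.$$
The witness includes rational bounds on the individual residuals and jumps. Checking them requires only sign tests for univariate polynomials, which take time polynomial in the length of the witness. By Grönwall's inequality, a witness excludes (i).

Conversely, take a trajectory as in (ii) and apply Lemma 7. Use its Taylor polynomial of degree $P$ on each interval spent in one cell, and its tangent line on each short interval. Round the breakpoints and coefficients to $\mathrm{poly}(P,\text{size})$ bits, keeping the initial point in the ball.

The trajectory and the Lipschitz constant of its derivative are bounded by the exponential of a moderate number. Each residual and jump is therefore at most $2^{-P}e^{M}$, for a moderate $M$ independent of $P$. The number of pieces grows only as in Lemma 7. A sufficiently large moderate $P$ thus gives a valid witness of exponential length. ∎

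## V. Conclusion

Symmetry makes the noise tolerance of a TLN computable, but no sound method with short, efficiently checkable certificates can always approximate it. Tight and tractable guarantees therefore need structure beyond symmetry.

Our hard networks use weights of both signs, self-connections, and doubly exponentially small signals. The lower bounds do not cover competitive networks, the chains of [1], or dynamics with ongoing noise. We also have no running-time bound for Theorem 1, so the exact complexity without a deadline remains open.
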